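# Existence of Left Regular Means for Semigroups of Nonexpansive Mappings in Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which semigroups of nonexpansive mappings possess the left regular means required by the iterative method of Piri and Vaezi. For an arbitrary semigroup acting nonexpansively, with bounded orbits, on a closed convex subset of a uniformly convex Banach space, such means exist if and only if every mapping is isometric on each uniformly recurrent orbit. In particular, they exist without any algebraic assumption when the mappings are Gâteaux differentiable at one common fixed point, or odd about it.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $S$ be a semigroup. A *nonexpansive semigroup* on $C$ is a family $\varphi=\{T_t:t\in S\}$ of self-mappings of $C$ with $T_{st}=T_sT_t$ and $\|T_tx-T_ty\|\le\|x-y\|$. Its common fixed points form the set $\operatorname{Fix}(\varphi)$.

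Baillon [1] proved the first ergodic theorem for a nonexpansive mapping in a Hilbert space $H$. Takahashi [2] treated amenable semigroups, replacing Cesàro averages by

$$T_\mu x=\int T_tx\,d\mu(t), \tag{1.1}$$

where $\mu$ is an invariant mean. He showed that $T_\mu$ is a nonexpansive retraction onto $\operatorname{Fix}(\varphi)$ when this set is nonempty. Lau, Shioji and Takahashi [3] extended that result to uniformly convex spaces.

The mappings (1.1) also enter iterative methods; see [4]. Piri and Vaezi [5] studied, on $C=H$, the scheme

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T_{\mu_n}x_n,\qquad n\ge0. \tag{1.2}$$

Here $f$ is a contraction with constant $\alpha\in(0,1)$, the mapping $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, the numbers $\delta,\lambda,\alpha_n$ lie in $(0,1)$, and

$$\delta+\lambda>1,\qquad 0<\gamma\alpha<1-\sqrt{(1-\delta)/\lambda},\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.3}$$

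Call a linear space $X$ of bounded real functions on $S$ *admissible* if it is left invariant and contains $1$ and all the coefficients $t\mapsto\langle T_tx,y\rangle$, where $x\in C$ and $y\in E^*$. By [5, Theorem 3.1], if $\operatorname{Fix}(\varphi)\ne\emptyset$ and $\{\mu_n\}$ is a left regular sequence of means on an admissible space, then (1.2) converges strongly to the unique $x^*\in\operatorname{Fix}(\varphi)$ such that

$$\langle(F-\gamma f)x^*,x-x^*\rangle\ge0,\qquad \forall x\in\operatorname{Fix}(\varphi). \tag{1.4}$$

That theorem does not assume that $S$ is amenable, and $X$ may depend on $\varphi$. *For which $\varphi$ do the space $X$ and the means $\mu_n$ exist?*

Left amenability of $S$ is sufficient. For linear mappings much less is needed. Alaoglu and Birkhoff [6] showed that, for any semigroup of linear contractions of a uniformly convex space, the closed convex hull of each orbit contains a common fixed point. Also, the weakly almost periodic functions have a left invariant mean if $S$ is a group [7] or a left reversible semigroup [8]; see [9] for the semitopological case. Lau and Zhang [10] and Wiśnicki [11, 12] related invariant means and distality to fixed points of weakly continuous nonexpansive actions. In our setting, however, the convex hull of an orbit need not be invariant, the mappings need not be weakly continuous, and the coefficients need not be weakly almost periodic.

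Recall that $w\in C$ is *uniformly recurrent* if for every $\epsilon>0$ there is a finite set $K\subset S$ such that

$$\min_{k\in K}\|T_{kt}w-w\|<\epsilon,\qquad \forall t\in S. \tag{1.5}$$

In this paper we answer the question for every nonexpansive semigroup with bounded orbits in a uniformly convex space. The means exist exactly when each $T_s$ is isometric on the orbit of each uniformly recurrent point. The main tool is a recurrence theorem which needs no weak continuity: the weak closure of every orbit contains a point satisfying the norm condition (1.5).

As applications, we extend the above theorem of Alaoglu and Birkhoff to nonlinear mappings that are differentiable at a common fixed point, or odd about it. We also show that two-sided reversibility of $S$ guarantees the means, whereas neither one-sided condition does. The means obtained need not be finitely supported, and we do not claim that our criterion is necessary for convergence of (1.2) with means that are not left regular.

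## 2. Preliminaries

From now on, $E$ is uniformly convex and $\varphi$ is a nonexpansive semigroup on $C$ whose orbits $\{T_tx:t\in S\}$ are bounded. No topology on $S$ is used.

Let $B(S)$ be the algebra of bounded real functions on $S$, and put $(l_sh)(t)=h(st)$. A *mean* on a subspace containing $1$ is a functional $\mu$ with $\|\mu\|=\mu(1)=1$. We also write $\mu_th(t)$ for $\mu(h)$. On a left invariant subspace we put $s\mu=l_s^*\mu$, so that $s(r\mu)=(sr)\mu$. A mean is *left invariant* if $s\mu=\mu$ for all $s$. A sequence of means is *left regular* if $\|s\mu_n-\mu_n\|\to0$ for all $s$. By the Hahn–Banach theorem, every mean extends to a mean on $B(S)$.

Let $\mu$ be a mean on $B(S)$ and let $g:S\to E$ be bounded. Since $E$ is reflexive, the identity $\langle\mu(g),y\rangle=\mu_t\langle g(t),y\rangle$ defines a point $\mu(g)\in\overline{\mathrm{co}}\,g(S)$, and $\|\mu(g)\|\le\mu_t\|g(t)\|$. Taking $g(t)=T_tx$ gives $T_\mu x$. The mapping $T_\mu:C\to C$ is nonexpansive and fixes each point of $\operatorname{Fix}(\varphi)$. Moreover, $\mu\mapsto T_\mu x$ is weak\*-to-weak continuous.

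Let $X_\varphi$ be the smallest admissible space. It is spanned by $1$, the coefficients, and their left translates. Let $A_\varphi$ be the closed subalgebra of $B(S)$ generated by $X_\varphi$, which is also admissible. A mean $\mu$ on $B(S)$ is left invariant on $X_\varphi$ if and only if

$$T_{s\mu}=T_\mu,\qquad \forall s\in S. \tag{2.1}$$

Note that $T_{s\mu}$ and $T_sT_\mu$ are different in general.

The multiplicative means on $B(S)$ form a weak\* compact set $\beta S$ in which the point evaluations are dense. Each map $p\mapsto sp$ is continuous on $\beta S$. By Zorn's lemma there is a *minimal set* $L\subset\beta S$, that is, one minimal among the nonempty closed sets invariant under these maps. For every $p\in L$, the orbit $Sp$ is dense in $L$.

**Lemma 2.1** (see [13, Theorem 2.1]). *Let $D\subset E$ be bounded, closed and convex. There is a strictly increasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that*

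$$\psi\Big(\Big\|T\Big(\frac1N\sum_{i=1}^Nx_i\Big)-\frac1N\sum_{i=1}^NTx_i\Big\|\Big)\le\max_{i,j}\big(\|x_i-x_j\|-\|Tx_i-Tx_j\|\big)$$

*for all $N$, all $x_1,\dots,x_N\in D$ and all nonexpansive $T:D\to E$.*

**Lemma 2.2** (see [14]). *There are an equivalent norm $|\cdot|$ on $E$ and constants $\tau\in(1,2]$ and $c_0>0$ such that*

$$|a+b|^\tau+|a-b|^\tau\le2|a|^\tau+c_0|b|^\tau,\qquad \forall a,b\in E.$$

**Lemma 2.3** (see [15, Section 1.6]). *A nonexpansive self-mapping of a compact metric space is surjective if and only if it is isometric.*

We prove the remaining four lemmas. The first adapts Bruck's technique [13], which also underlies [3], to a mean with no invariance at all.

**Lemma 2.4.** *Let $\nu$ be a mean on $B(S)$, let $x\in C$ and let $\epsilon>0$. There is $r_0\in S$ such that*

$$\|T_sT_{r\nu}x-T_{sr\nu}x\|\le\epsilon,\qquad \forall s\in S,\ r\in Sr_0.$$

*Proof.* Put $D=\overline{\mathrm{co}}\{T_tx:t\in S\}$ and $M=\operatorname{diam}D$. Let $\nu^N=\nu_{t_1}\cdots\nu_{t_N}$ be the iterated mean on $B(S^N)$. Its order of integration will never be changed. For $g:S\to D$, write $\overline g=N^{-1}\sum_{i=1}^Ng(t_i)$.

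If $j_a$ is a subgradient of $|\cdot|^\tau$ at $a$, then $|a-b|^\tau\ge|a|^\tau-\langle b,j_a\rangle$. Lemma 2.2 therefore gives

$$|a+b|^\tau\le|a|^\tau+\langle b,j_a\rangle+c_0|b|^\tau.$$

Hence $\nu_t|a+g(t)-\nu(g)|^\tau\le|a|^\tau+c_1$, with $c_1$ independent of $a$ and $g$. Applying this successively to $t_N,\dots,t_1$, we get

$$\nu^N\Big|\sum_{i=1}^N\big(g(t_i)-\nu(g)\big)\Big|^\tau\le c_1N.$$

Since $\tau>1$, Hölder's inequality allows us to fix $N$ so that

$$\nu^N\|\overline g-\nu(g)\|\le\epsilon/4\qquad\text{for every }g:S\to D. \tag{2.2}$$

Choose $\eta>0$ with $MN^2\eta/\psi(\epsilon/4)\le\epsilon/4$. The function $\Delta(r)=\nu_t\nu_u\|T_{rt}x-T_{ru}x\|$ satisfies $\Delta(sr)\le\Delta(r)$. Take $r_0$ with $\Delta(r_0)<\inf\Delta+\eta$. Given $r\in Sr_0$ and $s\in S$, put $g(t)=T_{rt}x$ and

$$d(t,u)=\|g(t)-g(u)\|-\|T_sg(t)-T_sg(u)\|\ge0.$$

Then $\nu_t\nu_ud(t,u)=\Delta(r)-\Delta(sr)<\eta$.

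The quantity $e=\|T_s\overline g-\overline{T_sg}\|$ is at most $M$, because $T_s$ is nonexpansive. By Lemma 2.1, $e>\epsilon/4$ forces $d(t_i,t_j)>\psi(\epsilon/4)$ for some $i<j$. Thus

$$e\le\frac\epsilon4+\frac{M}{\psi(\epsilon/4)}\sum_{i<j}d(t_i,t_j),$$

and so $\nu^N(e)\le\epsilon/2$. Finally,

$$\|T_s\nu(g)-\nu(T_sg)\|\le\|\nu(g)-\overline g\|+e+\|\overline{T_sg}-\nu(T_sg)\|.$$

Apply $\nu^N$ and use (2.2) for $g$ and $T_sg$, both of which take values in $D$. □

Let $\operatorname{Rec}(\varphi)$ denote the set of uniformly recurrent points. The norm closure of the orbit of such a point will be called a *recurrent set*. It is invariant under $\varphi$ and contains the point.

**Lemma 2.5.** *Let $Y$ be a recurrent set.*

(i) *For every $v\in Y$ and $\epsilon>0$ there is a finite $K\subset S$ such that the sets $Y_k=\{u\in Y:\|T_ku-v\|<\epsilon\}$, $k\in K$, cover $Y$. In particular, every point of $Y$ is uniformly recurrent and has a dense orbit in $Y$.*

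(ii) *If $0\in\operatorname{Fix}(\varphi)$, then the norm is constant on $Y$, and $T_s(\kappa u)=\kappa T_su$ for all $u\in Y$, $s\in S$ and $\kappa\in[0,1]$.*

*Proof.* (i) Let $Y$ be the orbit closure of $w\in\operatorname{Rec}(\varphi)$. Choose $a\in S$ with $\|T_aw-v\|<\epsilon/3$, and choose $K_0$ as in (1.5) for $\epsilon/3$. Given $u\in Y$, take $t$ with $\|u-T_tw\|<\epsilon/3$, and then $k\in K_0$ with $\|T_{kt}w-w\|<\epsilon/3$. We obtain $\|T_{ak}u-v\|<\epsilon$, so $K=aK_0$ works.

(ii) By (i), $\|v\|\le\|u\|+\epsilon$ for all $u,v\in Y$ and $\epsilon>0$. So the norm has a constant value $\rho$ on $Y$. The point $T_s(\kappa u)$ lies within $\kappa\rho$ of $0$ and within $(1-\kappa)\rho$ of $T_su$. Since $\|T_su\|=\rho$, strict convexity identifies it with $\kappa T_su$. □

**Lemma 2.6.** *Let $Y$ be a recurrent set. Suppose either that every $T_s$ is isometric on $Y$, or that $0\in\operatorname{Fix}(\varphi)$ and*

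$$\|T_su+T_sv\|\le\|u+v\|,\qquad \forall u,v\in Y,\ s\in S. \tag{2.3}$$

*Then $Y$ is compact, and every $T_s$ maps $Y$ isometrically onto itself.*

*Proof.* In both cases, for each $\epsilon>0$ there is $\theta>0$ such that

$$\|T_su-T_sv\|<\theta\ \Longrightarrow\ \|u-v\|<\epsilon\qquad(u,v\in Y,\ s\in S). \tag{2.4}$$

This is clear in the first case. In the second, $Y$ lies on a sphere of some radius $\rho$ about $0$, and (2.3) gives $\|u+v\|\ge2\rho-\|T_su-T_sv\|$. Uniform convexity then yields (2.4).

Apply Lemma 2.5(i) with $\theta/2$. By (2.4), each $Y_k$ has diameter at most $\epsilon$. Thus the closed set $Y$ is totally bounded, hence compact.

Now fix $u,v\in Y$ and $s\in S$. By compactness there are $1\le i<j$ with $\|T_s^ju-T_s^iu\|<\theta$ and $\|T_s^jv-T_s^iv\|<\theta$. Using (2.4) for $s^i$, we find

$$\|u-v\|\le\|T_s^{j-i}u-T_s^{j-i}v\|+2\epsilon\le\|T_su-T_sv\|+2\epsilon.$$

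So $T_s$ is isometric on $Y$, and it is onto by Lemma 2.3. □

The next lemma is the recurrence theorem announced above. The use of small slices goes back to Namioka and Asplund [16]. For weakly continuous nonexpansive actions, small open sets are combined with minimality in [8, 11]. Here Lemma 2.4 takes the place of weak continuity.

**Lemma 2.7.** *Let $L\subset\beta S$ be a minimal set and let $x\in C$. There is $p\in L$ such that $w=T_px$ is uniformly recurrent and*

$$T_{sp}x=T_sw,\qquad \forall s\in S. \tag{2.5}$$

*In particular, the weak closure of every orbit meets $\operatorname{Rec}(\varphi)$.*

*Proof.* For $\epsilon>0$, let

$$L_\epsilon=\{p\in L:\|T_{sp}x-T_sT_px\|\le\epsilon\text{ for all }s\in S\}.$$

Applied to any $p_0\in L$, Lemma 2.4 shows that $L_\epsilon$ contains an orbit $S(r_0p_0)$. Hence $L_\epsilon$ is dense in $L$.

Call a relatively open set $U\subset L$ *$\epsilon$-small* if $\{T_px:p\in U\}$ has diameter at most $\epsilon$. We claim that the union $O_\epsilon$ of these sets is dense. Let $V\subset L$ be nonempty and open, and put $\rho=\sup_{p\in V}\|T_px\|$. If $\rho=0$, then $V$ is $\epsilon$-small. Otherwise choose $\theta\in(0,\rho)$ so that $\|a\|,\|b\|\le\rho$ and $\|a+b\|>2(\rho-\theta)$ imply $\|a-b\|\le\epsilon$. For a suitable $y\in E^*$ of norm one, the set

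$$\{p\in V:\langle T_px,y\rangle>\rho-\theta\}$$

is nonempty, and it is $\epsilon$-small. This proves the claim.

Next, $O_\epsilon\subset L_{2\epsilon}$. Indeed, let $p$ belong to an $\epsilon$-small set $U$, and take a net $p_i\to p$ in $U\cap L_\epsilon$. For each $s$,

$$\|T_{sp_i}x-T_sT_px\|\le\epsilon+\|T_{p_i}x-T_px\|\le2\epsilon.$$

Since $T_{sp_i}x\to T_{sp}x$ weakly, it follows that $p\in L_{2\epsilon}$.

Baire's theorem provides $p\in\bigcap_nO_{1/n}$, and this $p$ satisfies (2.5). Given $\epsilon>0$, take a $(1/n)$-small neighbourhood $U$ of $p$, where $1/n<\epsilon$. By minimality, the open sets $\{q\in L:kq\in U\}$, $k\in S$, cover $L$. Let $K$ index a finite subcover. For every $t\in S$ there is $k\in K$ with $ktp\in U$, and then

$$\|T_{kt}w-w\|=\|T_{ktp}x-T_px\|<\epsilon.\qquad\square$$

## 3. Existence Theorem

We can now answer the question of Section 1.

**Theorem 3.1.** *Let $S$ be any semigroup, and let $\varphi=\{T_t:t\in S\}$ be a nonexpansive semigroup with bounded orbits on a nonempty closed convex subset $C$ of a uniformly convex Banach space. The following conditions are equivalent.*

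(i) *Some admissible space carries a left regular sequence of means.*

(ii) *The space $X_\varphi$ has a left invariant mean.*

(iii) *Every $T_s$ is isometric on the orbit of every uniformly recurrent point.*

(iv) *The algebra $A_\varphi$ has a left invariant mean.*

*When they hold, $\operatorname{Rec}(\varphi)$ is closed and convex, and there is $p\in\beta S$ for which $R=T_p$ is a nonexpansive retraction onto it. The pointwise norm closure $G$ of the restrictions of the $T_s$ to $\operatorname{Rec}(\varphi)$ is a compact group of affine isometries. With $dg$ its normalized Haar measure, the formula*

$$Px=\int_G gRx\,dg \tag{3.1}$$

*defines a nonexpansive retraction of $C$ onto the nonempty set $\operatorname{Fix}(\varphi)$. Moreover, $P=T_\mu$ for a mean $\mu$ that is left invariant on $A_\varphi$.*

*Proof.* A constant sequence shows that (iv) implies (i). A weak\* cluster point of a left regular sequence is a left invariant mean, so (i) implies (ii).

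*We show that (ii) implies (iii).* Let $\mu$ be a mean on $B(S)$ satisfying (2.1). Lemma 2.4 with $\nu=\mu$ gives $\|T_sT_\mu x-T_\mu x\|\le\epsilon$ for every $\epsilon>0$. Hence

$$T_\mu\text{ is a nonexpansive retraction of }C\text{ onto }\operatorname{Fix}(\varphi). \tag{3.2}$$

Let $w$ be uniformly recurrent, with orbit closure $Y$. After a translation, we may assume that $T_\mu w=0$, so that $0\in\operatorname{Fix}(\varphi)$. By Lemma 2.6 it suffices to prove (2.3). The idea is to find, for $v\in Y$, a point of $C$ whose orbit follows a negative multiple of the orbit of $v$.

Fix $u,v\in Y$ and $\epsilon>0$. By (1.5), finitely many of the sets

$$S_k=\{t\in S:\|T_{kt}w-w\|<\epsilon\}$$

cover $S$. Choose $k$ with $m=\mu(1_{S_k})>0$, and define

$$\sigma(h)=\frac{\mu(1_{S_k}h)}m,\qquad \nu=\frac{2\mu-m\sigma}{2-m},\qquad \kappa=\frac m{2-m}\in(0,1].$$

Both $\sigma$ and $\nu$ are means, and $\nu+\kappa\sigma=(1+\kappa)\mu$. For each $r\in S$, (2.1) gives

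$$T_{rk\nu}w+\kappa T_{rk\sigma}w=(1+\kappa)T_{rk\mu}w=0.$$

Also $\|T_{rk\sigma}w-T_rw\|\le\sigma_t\|T_{kt}w-w\|\le\epsilon$. Therefore

$$\|T_{rk\nu}w+\kappa T_rw\|\le\kappa\epsilon,\qquad \forall r\in S. \tag{3.3}$$

Apply Lemma 2.4 to the mean $k\nu$, the point $w$ and the tolerance $\kappa\epsilon$, obtaining $r_0$. The orbit of $T_{r_0}w$ is dense in $Y$, so some $r\in Sr_0$ satisfies $\|T_rw-v\|<\epsilon$. Put $b=T_{rk\nu}w\in C$. By (3.3), $\|b+\kappa v\|\le2\kappa\epsilon$. For every $s\in S$, we also have

$$\begin{aligned}
\|T_sb+\kappa T_sv\|&\le\|T_sb-T_{srk\nu}w\|+\|T_{srk\nu}w+\kappa T_{sr}w\|+\kappa\|T_sv-T_{sr}w\|\\
&\le3\kappa\epsilon.
\end{aligned}$$

Using Lemma 2.5(ii), we conclude that

$$\begin{aligned}
\kappa\|T_su+T_sv\|&\le\|T_s(\kappa u)-T_sb\|+3\kappa\epsilon\\
&\le\|\kappa u-b\|+3\kappa\epsilon\\
&\le\kappa\|u+v\|+5\kappa\epsilon.
\end{aligned}$$

Divide by $\kappa$ and then let $\epsilon\to0$. This proves (2.3), and hence (iii).

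*We show that (iii) implies (iv) and the remaining assertions.* By continuity and Lemma 2.6, every recurrent set is compact, and each $T_s$ maps it isometrically onto itself.

Fix a minimal set $L\subset\beta S$. Given $x\in C$, take $p$ and $w$ from Lemma 2.7, and let $Y$ be the orbit closure of $w$. The set $\{q\in L:T_qx\in Y\}$ is closed, since $Y$ is weakly closed. It contains $Sp$ by (2.5), so it equals $L$. The weak and norm topologies agree on the compact set $Y$, and therefore $q\mapsto T_qx$ is norm continuous on $L$. The identity $T_{sq}x=T_sT_qx$ holds for $q\in Sp$, and now extends to $L$ by continuity. As $x$ was arbitrary,

$$T_q(C)\subset\operatorname{Rec}(\varphi),\qquad T_{sq}=T_sT_q,\qquad \forall q\in L,\ s\in S, \tag{3.4}$$

and $\Omega=\{T_q:q\in L\}$ is compact for pointwise norm convergence.

By Lemma 2.5(i), the recurrent sets partition $\operatorname{Rec}(\varphi)$. The product of their isometry groups is a compact group acting on $\operatorname{Rec}(\varphi)$, and its topology is that of pointwise norm convergence. Thus $G$ is a closed subsemigroup of a compact group, and hence a subgroup. Its elements are nonexpansive on all of $\operatorname{Rec}(\varphi)$, being pointwise limits of nonexpansive mappings. The same is true of their inverses, so they are isometries. By (3.4) and compactness of $\Omega$, we have $gQ\in\Omega$ for all $g\in G$ and $Q\in\Omega$.

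Take $q\in L$ and a net $t_i\in S$ whose point evaluations converge to $q$. For $w\in\operatorname{Rec}(\varphi)$, the net $T_{t_i}w$ converges weakly to $T_qw$ inside a compact set, so it converges in norm. Hence the restriction $g_0$ of $T_q$ to $\operatorname{Rec}(\varphi)$ belongs to $G$. It follows that $R=g_0^{-1}T_q\in\Omega$ is a nonexpansive retraction onto $\operatorname{Rec}(\varphi)$. By strict convexity, the closed set $\operatorname{Rec}(\varphi)=\operatorname{Fix}(R)$ is convex and its isometries are affine.

Finally, let $A$ consist of those $h\in B(S)$ for which there is a continuous function $\tilde h$ on $\Omega$ with

$$q(h)=\tilde h(T_q),\qquad \forall q\in L. \tag{3.5}$$

The function $\tilde h$ is unique, and $\|\tilde h\|_\infty\le\|h\|_\infty$. Since each $q$ is multiplicative, $A$ is a closed algebra. It contains $1$ and the coefficients. By (3.4) it is left invariant, with $\widetilde{l_sh}(Q)=\tilde h(T_sQ)$. Consequently $A\supset A_\varphi$. Invariance of Haar measure shows that

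$$\mu(h)=\int_G\tilde h(gR)\,dg$$

is a left invariant mean on $A$. This proves (iv). Evaluating $\mu$ on the coefficients gives $T_\mu=P$, and (3.2) completes the proof. □

Condition (iii) passes to products. As a result, the mean can be chosen independently of the action.

**Corollary 3.2.** *For every semigroup $S$ there is a single mean on $B(S)$ which is left invariant on $A_\varphi$ for all actions $\varphi$ of $S$ satisfying the hypotheses and the equivalent conditions of Theorem 3.1.*

*Proof.* For each such $\varphi$, the means on $B(S)$ that are left invariant on $A_\varphi$ form a weak\* compact set. It is enough to check the finite intersection property.

Given $\varphi_1,\dots,\varphi_n$, let $\varphi$ be their coordinatewise product in the $\ell^2$-sum of the underlying spaces, which is uniformly convex. Each coordinate of a uniformly recurrent point is uniformly recurrent, so $\varphi$ satisfies (iii). Since $A_\varphi$ contains every $A_{\varphi_i}$, Theorem 3.1 supplies a common mean. □

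**Corollary 3.3.** *Let $\varphi$ be a nonexpansive semigroup on a Hilbert space $H$ with $\operatorname{Fix}(\varphi)\neq\emptyset$. The space $X$ and the means $\mu_n$ required in [5, Theorem 3.1] exist if and only if condition (iii) holds. In that case $X$ can be taken to be an algebra that also contains all the functions $t\mapsto\|T_tx-y\|^2$, and the means can be chosen so that $T_{\mu_n}=P$. For $f$, $F$ and the parameters as in (1.2) and (1.3), the iteration then converges strongly to the solution of (1.4).*

*Proof.* The equivalence is part of Theorem 3.1. If (iii) holds, take $X=A$ and $\mu_n=\mu$ from its proof. Let $z\in\operatorname{Fix}(\varphi)$. The continuous function $q\mapsto q_t\|T_tx-z\|^2$ does not increase when $q$ is replaced by $sq$. Since all orbits in $L$ are dense, it is constant on $L$. Thus $t\mapsto\|T_tx-z\|^2$ satisfies (3.5). It differs from $t\mapsto\|T_tx-y\|^2$ by an element of $X_\varphi$, so the latter function belongs to $A$. Convergence follows from [5, Theorem 3.1]. □

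## 4. Some Applications

We begin with a nonlinear form of the theorem of Alaoglu and Birkhoff. The number of generators is arbitrary, and no relation between them is assumed.

**Corollary 4.1.** *Let $\varphi$ be a nonexpansive semigroup on a closed convex subset $C$ of a uniformly convex Banach space, and let $z\in\operatorname{Fix}(\varphi)$. Suppose that $\varphi$ is generated by mappings $T$, each of which has at least one of the following properties.*

(a) *$T$ is Gâteaux differentiable at $z$ relative to $C$: there is a linear map $\Lambda$ on the span of $C-z$ such that $(T(z+\kappa h)-z)/\kappa\to\Lambda h$ as $\kappa\downarrow0$, for every $h\in C-z$.*

(b) *$C$ is symmetric about $z$, and $T(2z-x)=2z-Tx$ for all $x\in C$.*

(c) *$\|Tx-z\|<\|x-z\|$ whenever $Tx\ne x$.*

*Then the conditions of Theorem 3.1 hold. In particular, $\overline{\mathrm{co}}\{T_tx:t\in S\}$ contains the common fixed point $Px$ for every $x\in C$. Furthermore, some net of finite convex combinations of the $T_t$ converges to $P$ pointwise in norm.*

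*Proof.* Assume $z=0$. Let $Y$ be a recurrent set, let $u,v\in Y$, and let $T$ be a generator. We check that $\|Tu+Tv\|\le\|u+v\|$.

In case (a), Lemma 2.5(ii) gives $Tu=\Lambda u$ and $Tv=\Lambda v$. Nonexpansiveness gives $\|\Lambda h\|\le\|h\|$ for $h\in C$, and we take $h=(u+v)/2$. In case (b), $\|Tu+Tv\|=\|Tu-T(-v)\|\le\|u+v\|$. In case (c), $T$ is the identity on $Y$, because the norm is constant there.

Since $Y$ is invariant, the inequality passes to compositions. So (2.3) holds, and Lemma 2.6 yields (iii).

Finitely supported means are weak\* dense among all means. Hence $P=T_\mu$ lies in the weak closure of $\operatorname{co}\varphi$ in the locally convex space $E^C$. By Mazur's theorem, it lies in the pointwise norm closure. □

Recall that $S$ is *left reversible* if any two right ideals meet, and *right reversible* if any two left ideals meet.

**Corollary 4.2.** *If $S$ is both left and right reversible, then every action $\varphi$ as in Theorem 3.1 satisfies conditions (i)–(iv).*

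*Proof.* Let $Y$ be a recurrent set, $v\in Y$ and $\epsilon>0$. Take $K$ and the sets $Y_k$ from Lemma 2.5(i).

Fix $s\in S$. By left reversibility, the sets $\{t:kt\in sS\}$, $k\in K$, are nonempty right ideals and have a common element $t$. For some $k\in K$, the point $T_{kt}v\in T_sY$ is within $\epsilon$ of $v$. Since $v$ and $\epsilon$ were arbitrary, $T_sY$ is dense in $Y$ for every $s$.

By right reversibility there is $r\in\bigcap_{k\in K}Sk$. Each $T_rY_k$ has diameter at most $2\epsilon$, and the union of these sets is dense in $Y$. So $Y$ is totally bounded, hence compact. Therefore $T_sY=Y$ for all $s$, and Lemma 2.3 gives (iii). □

For instance, the nonsingular integer matrices of order $n\ge2$ form a reversible semigroup, since $aS$, $Sa$, $bS$ and $Sb$ all contain $(\det a)(\det b)I$. This semigroup is not left amenable, because the nonamenable group $SL_n(\mathbb Z)$ acts freely on it by left multiplication.

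We close with three examples concerning the hypotheses.

**Example 4.3.** On the Euclidean plane, let $T_ix=\|x\|e_i$ for $i=1,2$. Then $T_iT_j=T_i$, so these mappings form a right reversible nonexpansive semigroup. Its only common fixed point is $0$. The point $e_1$ is uniformly recurrent, and $T_1$ collapses its orbit $\{e_1,e_2\}$. Hence (iii) fails, and the convex hull of this orbit contains no common fixed point. Both mappings are smooth away from $0$, so differentiability at all other points cannot replace condition (a) of Corollary 4.1.

**Example 4.4.** Let $S$ be the semigroup of all surjections of $\mathbb N$. Given $s,t\in S$, enumerate the infinite set $\{(i,j):s(i)=t(j)\}$ as $\{(a(n),b(n)):n\in\mathbb N\}$. Then $a,b\in S$ and $sa=tb$, so $S$ is left reversible. On $\ell^2$, define

$$(T_sx)_m=\Big(\sum_{n:\,s(n)=m}x_n^2\Big)^{1/2}.$$

Clearly $T_{st}=T_sT_t$, $T_s0=0$ and $T_se_n=e_{s(n)}$. The reverse triangle inequality on each fibre of $s$ shows that $T_s$ is nonexpansive.

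Choose $k_1,k_2\in S$ sending all odd numbers and all even numbers, respectively, to $1$. Then $w=e_1$ satisfies (1.5) with $K=\{k_1,k_2\}$. Its orbit is $\{e_n:n\in\mathbb N\}$, on which $T_{k_1}$ is not injective. By Theorem 3.1, no admissible space carries a left regular sequence of means. Thus Hsu's theorem [8] on weakly almost periodic functions does not extend to nonlinear coefficients.

**Example 4.5.** Uniform convexity cannot be omitted from Theorem 3.1. On $\mathbb R^2$ with the maximum norm, let $Q_\pm(a,b)=(a,\pm a)$ and $S=\{Q_+,-Q_+,Q_-,-Q_-\}$. The uniform mean $\mu$ on $\{Q_+,-Q_+\}$ satisfies $T_{s\mu}=T_\mu=0$ for all $s$, so (ii) holds. However, $(1,1)$ is uniformly recurrent, and $Q_+$ identifies the points $(1,1)$ and $(1,-1)$ of its orbit. So (iii) fails.
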